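\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\operatorname{im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Hidden ports in the white-noise limit of stochastic passive systems}
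\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the white-noise limit of the available storage of linear systems
driven by multiplicative colored noise. For singular feedthrough, the limit is in
general not the available storage of the Wong--Zakai limit system. It is that of
an explicit It\^o system with additional ports, whose coupling depends on fourth
moments of the noise. The noise is regenerative, with an exponential moment and a
third-moment symmetry, and the input block after one deflation step is assumed
positive definite. For controllable systems, feasibility of the augmented KYP
inequality is necessary for passivity at arbitrarily short correlation times.
Strict feasibility gives passivity and convergence if the noise cycles are
bounded or the noise conserves a storage that dominates the strict solution. For
strictly dissipative systems with energy-conserving noise, the usual It\^o model
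is correct exactly when deflation creates no control-dependent diffusion. For
such systems with polygonal Brownian noise of mesh $\tau$, we also show that
periodic forecasts of length $h$ open one further layer of ports each time $h$
passes one of the scales $\tau,\tau^{1/2},\tau^{1/4},\ldots$
\end{abstract}

\section{Introduction}

The energy that can be recovered through the ports of a passive system is its
available storage \cite{Willems1972}. Consider the It\^o system
\begin{equation}\label{eq:ito}
dx=(Ax+Bu)\,dt+\sum_{j=1}^qA_jx\,dW_j,\qquad y=Cx+Du,
\end{equation}
with state in $\R^n$, input and output in $\R^m$, and supply rate $u^\top y$.
Its available storage is $\frac12x^\top X_-x$, where $X_-$ is the least solution
of the Kalman--Yakubovich--Popov (KYP) inequality
\begin{equation}\label{eq:kyp}
X\succeq0,\qquad
\M(X):=\begin{bmatrix}
A^\top X+XA+\sum_{j=1}^qA_j^\top XA_j&XB-C^\top\\
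B^\top X-C&-(D+D^\top)
\end{bmatrix}\preceq0;
\end{equation}
see \cite{AKT}. Ackermann and Reis \cite{AR} compute $X_-$, also for singular
$D+D^\top$ and control-dependent diffusion, by deflating the singular input
directions and solving a Riccati equation.

White noise stands for a disturbance with a short correlation time $\eps^2$. The
system being modeled is the random differential equation
\begin{equation}\label{eq:colored}
\dot x=A_0x+Bu+\frac1\eps\sum_{j=1}^q\xi_j(t/\eps^2)A_jx,\qquad y=Cx+Du.
\end{equation}
For a fixed input, theorems of Wong--Zakai type \cite{WongZakai1965} lead from
\eqref{eq:colored} to \eqref{eq:ito}, with a corrected drift $A$. We ask whether
\eqref{eq:kyp} predicts the passivity of \eqref{eq:colored}, and whether $X_-$
predicts the energy available from it.

The deflation in \cite{AR} gives a reason for doubt. Let $B_0$ and $C_0$ be the
input and output matrices of the ports in $\ker(D+D^\top)$. These ports move the
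state along $\im B_0$ arbitrarily fast, and deflation turns this part of the state
into a new input. The new input multiplies the noise through $A_jB_0$. In the
It\^o model it cannot be correlated with the increment that it multiplies. In
\eqref{eq:colored} it can, however small $\eps$ is.

Stability and control under wide-band noise are treated in
\cite{BlankenshipPapanicolaou1978,KushnerRunggaldier1987}, and robustness under
near-Brownian noise in \cite{PradhanSelkYuksel}. These works justify the diffusion
model for classes of controls that exclude impulsive action. It is also known that
pathwise control problems can degenerate when the control multiplies the noise
\cite{AllanCohen2020,DiehlFrizGassiat2017}. Our problem lies between these
situations, since it has a finite limit that differs from the diffusion value. We
use three established ideas: the transformation of singular inputs
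\cite{Goh1966,AR}, the generation of bracket directions by fast oscillations
\cite{SussmannLiu1991}, and the averaging of an optimized Hamiltonian over a fast
variable \cite{BardiCesaroniManca2010}. To our knowledge, the limits obtained here
have not been described before.

We show that the correct limit system has additional ports. For $q=1$ it is
\begin{equation}\label{eq:intro-aug}
\begin{aligned}
dx&=\bigl(Ax+Bu+A_1B_0u'+\sqrt\kappa\,A_1^2B_0u''\bigr)\,dt+A_1x\,dW,\\
y&=Cx+Du,\qquad y'=-C_0A_1x,\qquad
y''=\sqrt\kappa\,C_0A_1^2x+\tfrac12R_0u''.
\end{aligned}
\end{equation}
The matrix $R_0$ is computed from the system data. The number $\kappa$ is a
fourth-order statistic of the noise that does not appear in \eqref{eq:ito}. It
equals $0$ for telegraph noise, $1/2$ for Ornstein--Uhlenbeck noise, and $3/4$ for
the polygonal approximation of Brownian motion.

The result holds for any $q$ and for regenerative noise satisfying the moment
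conditions of Assumption~\ref{ass:noise}, provided that the input block after one
deflation step is positive definite. If the augmented system is not passive and
\eqref{eq:colored} is controllable, then \eqref{eq:colored} is not passive for any
small $\eps$. If the augmented KYP inequality has a strict solution, then the
available storage of \eqref{eq:colored} converges to that of the augmented system.
For this second statement we require either bounded noise cycles or a storage that
dominates the strict solution and is conserved by the noise.

Both kinds of new ports matter. The port $u'$ can make all the energy of a state
available although the It\^o model predicts an arbitrarily small fraction. The port
$u''$ can decide passivity. We give a two-state system, driven by a fast random
walk, that is passive for steps $\pm1$ and not passive for uniformly distributed
steps of the same variance.

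Further ports appear when the noise is forecast. We treat strictly dissipative
systems with energy-conserving polygonal Brownian noise of mesh $\tau$, revealed
in blocks of length $h$. For $k\ge2$ and
$\tau^{2^{2-k}}\ll h\ll\tau^{2^{1-k}}$, the limit has a port without feedthrough
in every direction obtained from $\im B_0$ by at most $k$ multiplications with
noise matrices.

Section~\ref{sec:prelim} introduces the noise models and their available storage.
Section~\ref{sec:cycle} analyzes one noise cycle, and Section~\ref{sec:limit}
proves the limit theorem. Forecasts are the subject of
Section~\ref{sec:forecast}, and Section~\ref{sec:examples} contains examples.

\section{Colored noise and available storage}\label{sec:prelim}

\paragraph{Notation.}
For symmetric $M$ we write $M[x]=x^\top Mx$, and $M[x,u]$ for a partitioned
vector. The symbol $c$ denotes positive constants that may change from line to
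line. We assume $R:=D+D^\top\succeq0$, which is necessary for \eqref{eq:kyp}. Fix
an orthogonal matrix $[U_1\ U_0]$ with $\im U_0=\ker R$, where either block may
be empty, and set
\[
B_0=BU_0,\qquad C_0=U_0^\top C,\qquad u=U_1u_1+U_0u_0.
\]
Sums over noise indices run from $1$ to $q$. We put
\[
\Delta_j(X)=A_j^\top X+XA_j\quad(0\le j\le q),\qquad
\M_0(X)=\begin{bmatrix}\Delta_0(X)&XB-C^\top\\B^\top X-C&-R\end{bmatrix}.
\]

\begin{definition}
A subspace is invariant if it is invariant under $A_0,\ldots,A_q$. The system is
controllable if no proper invariant subspace contains $\im B$. It is observable
if no nonzero invariant subspace lies in $\ker C$.
\end{definition}

By It\^o's formula, feasibility of \eqref{eq:kyp} makes the available storage of
\eqref{eq:ito} finite. The following is therefore a consequence of \cite{AKT}, in
the form stated in \cite[Proposition~2.5]{AR}.

\begin{proposition}\label{prop:least}
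If \eqref{eq:kyp} is feasible, it has a least solution $X_-$ in the Loewner order,
and $\frac12X_-[x]$ is the available storage of \eqref{eq:ito}.
\end{proposition}

\subsection{Regenerative noise}

A noise cycle consists of a filtered probability space
$(\Omega,\mathcal G,(\mathcal G_s),\PP)$ satisfying the usual conditions, a
stopping time $T>0$, and a progressively measurable $\R^q$-valued process $\xi$ on
$[0,T)$. The filtration is the information of the controller, and $\mathcal G_0$
need not be trivial. The noise in \eqref{eq:colored} is a concatenation of
independent copies of the cycle. On one cycle, define
\[
\Theta=1+\int_0^T(1+|\xi|^2)\,ds,\quad
\zeta(s)=\int_s^T\xi(r)\,dr,\quad
\chi(s)=\E[\zeta(s)\mid\mathcal G_s],\quad
\av f=\E\int_0^Tf\,ds.
\]

\begin{assumption}\label{ass:noise}
We have $\E e^{c\Theta}<\infty$ for some $c>0$, and
\[
\E T=1,\qquad \E\zeta(0)=0,\qquad \E\zeta(0)\zeta(0)^\top=I,\qquad
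\av{\xi_i\xi_j\chi_k}=0\quad\text{for all }i,j,k.
\]
\end{assumption}

This assumption is in force in Sections~\ref{sec:cycle} and~\ref{sec:limit}. The
last condition holds if the cycle, together with its filtration, is symmetric
under $\xi\mapsto-\xi$. Examples are given in Section~\ref{sec:noises}. Set
\begin{equation}\label{eq:drift}
\Lambda_{jk}=\av{\xi_j\chi_k},\qquad
\psi_{jk}=\xi_j\chi_k-\Lambda_{jk},\qquad
A=A_0+\sum_{j,k}\Lambda_{jk}A_kA_j.
\end{equation}
Then $\av1=1$, $\av\xi=0$, $\av{\psi_{jk}}=0$, and $\av{\psi_{jk}^2}<\infty$.
Integration by parts gives $\Lambda+\Lambda^\top=I$. Hence the upper-left block
of $\M(X)$ is
\begin{equation}\label{eq:lyap}
\mathcal L(X)=\Delta_0(X)+\sum_{j,k}\Lambda_{jk}\Delta_j(\Delta_k(X)).
\end{equation}
Since $\zeta(0)$ has covariance $I$, the $\xi_j$ are linearly independent. Thus
\begin{equation}\label{eq:span}
\{\av{\xi\varphi}\mid\varphi\text{ scalar, bounded, progressively measurable}\}=\R^q.
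\end{equation}

\subsection{Available storage}

An input for \eqref{eq:colored} is admissible if it is bounded, vanishes after a
deterministic number of cycles, and is nonanticipating. The last property means
that on each cycle it is jointly measurable with respect to the earlier cycles and
the progressive $\sigma$-field of the current one. By Gronwall's inequality, the
propagator over one cycle is bounded by $e^{c\eps\Theta}$. We always take $\eps$
so small that such factors have all the finitely many moments used below.

\begin{definition}
The available storage of \eqref{eq:colored} is
\[
H^\eps(x_0)=\sup_{u\text{ admissible}}\E\Bigl[-\int_0^\infty u^\top y\,dt\Bigr],
\qquad x(0)=x_0.
\]
The system \eqref{eq:colored} is passive if $H^\eps$ is finite everywhere.
\end{definition}

\section{Dissipation and deflation over one noise cycle}\label{sec:cycle}

\subsection{The cycle inequality}

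For symmetric $X$, define the gain over the first cycle by
\[
G_X=X[x(\eps^2T)]-X[x(0)]-2\int_0^{\eps^2T}u^\top y\,dt.
\]
We call $X\succeq0$ a cycle storage if $\E G_X\le0$ for all deterministic initial
states and all admissible inputs.

\begin{lemma}\label{lem:dp}
The system \eqref{eq:colored} is passive if and only if it has a cycle storage. In
this case $H^\eps(x)=\frac12X^\eps[x]$, where $X^\eps$ is the least cycle storage.
Moreover, $X^\eps B_0=C_0^\top$.
\end{lemma}

\begin{proof}
If $X$ is a cycle storage, conditioning on the earlier cycles and summing gives
$2H^\eps(x)\le X[x]$. Conversely, let $H^\eps$ be finite. The functional
$J(x,u)=-2\E\int_0^\infty u^\top y\,dt$ is a quadratic form in $(x,u)$. Its partial
supremum is therefore a quadratic form $X^\eps[x]$, and the input $u=0$ shows
$X^\eps\succeq0$. Choose inputs $u^{(i)}$ with
$X^\eps[e_i]-J(e_i,u^{(i)})\le\eta$. Since $X^\eps[x]-J(x,u)$ is a nonnegative
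quadratic form,
\[
X^\eps[x]-J\Bigl(x,\sum_ix_iu^{(i)}\Bigr)\le n\eta|x|^2.
\]
Use any input on the first cycle. If the resulting state $x$ satisfies $|x|\le L$,
continue with $\sum_ix_iu^{(i)}$, and otherwise with zero. Letting $L\to\infty$
and $\eta\to0$ gives $\E G_{X^\eps}\le0$.

Finally, add the pulse $lU_0a\mathbf 1_{[0,1/l]}$ to an admissible input on the
first cycle. This does not change $u^\top Du$. As $l\to\infty$, the pulse moves the
initial state $x$ to $x+B_0a$, and dominated convergence yields
\[
X^\eps[x]\ge X^\eps[x+B_0a]-2a^\top C_0x-a^\top C_0B_0a.
\]
The terms linear in $a$ must cancel, so $B_0^\top X^\eps=C_0$.
\end{proof}

\subsection{Boundedness and noise in the input}

The next result also explains why \eqref{eq:ito} has no control-dependent
diffusion. In this subsection only, we allow an additional term
$\eps^{-1}\sum_j\xi_j(t/\eps^2)B_ju$ in the state equation of \eqref{eq:colored}.
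The first two assertions of Lemma~\ref{lem:dp} keep their proofs. Part~(iii) is a
linear-quadratic counterpart of the degeneracy noted in
\cite{DiehlFrizGassiat2017}.

\begin{proposition}\label{prop:bounded}
Let $\eps$ run through a null sequence along which the system is passive.
\begin{enumerate}[label=(\roman*)]
\item If $B_1=\dots=B_q=0$, every limit point of $X^\eps$ solves \eqref{eq:kyp}.
\item If the system is controllable, then $X^\eps$ is bounded.
\item If the system is controllable and observable, then $B_1=\dots=B_q=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
In cycle time $s=t/\eps^2$, use the input $u+\eps\varphi(s)a$ with constant $u,a$
and with $\varphi$ as in \eqref{eq:span}. Starting from $x$, two Picard steps give
the terminal state
\begin{align*}
x&+\eps\sum_j\zeta_j(0)(A_jx+B_ju)\\
&+\eps^2\int_0^T\Bigl(A_0x+Bu+\sum_{j,k}\xi_j\zeta_kA_k(A_jx+B_ju)
+\sum_j\xi_j\varphi B_ja\Bigr)ds+O_{L^2}(\eps^3).
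\end{align*}
Put $\widehat B=B+\sum_{j,k}\Lambda_{jk}A_kB_j$. Let $(X,\theta)$ be a limit point
of $(\theta_\eps X^\eps,\theta_\eps)$ for some numbers $\theta_\eps>0$. Multiplying
the cycle inequality by $\theta_\eps/\eps^2$ and passing to the limit gives
\begin{equation}\label{eq:slow}
2x^\top X\Bigl(Ax+\widehat Bu+\sum_j\av{\xi_j\varphi}B_ja\Bigr)
+\sum_jX[A_jx+B_ju]\le2\theta u^\top(Cx+Du).
\end{equation}
The choice $\theta_\eps=1$ proves (i). Since $a$ is arbitrary, \eqref{eq:span}
gives $XB_j=0$ for $1\le j\le q$. Also $\mathcal L(X)\preceq0$. For $x\in\ker X$ we
have $\mathcal L(X)[x]=\sum_jX[A_jx]\ge0$, so $XA_jx=0$ and then
$XAx=\mathcal L(X)x=0$. Thus $\ker X$ is invariant.

Now take $\theta_\eps=(1+\|X^\eps\|)^{-1}$. If $\theta=0$, then $\|X\|=1$, and
\eqref{eq:slow} gives $X\widehat B=0$. By invariance $XB=0$, which contradicts
controllability. This proves (ii). If $\theta>0$, the term of \eqref{eq:slow} that
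is linear in $u$ shows $Cx=0$ for $x\in\ker X$. Observability gives $X\succ0$, and
(iii) follows.
\end{proof}

\subsection{The deflated cycle}

Let $X$ be symmetric with $XB_0=C_0^\top$, and abbreviate $\Delta_k=\Delta_k(X)$.
In cycle time, set $v(s)=\eps^2\int_0^su_0$ and $x=z+B_0v$. Then
\begin{equation}\label{eq:goh}
z'=\Bigl(\eps\sum_j\xi_jA_j+\eps^2A_0\Bigr)(z+B_0v)+\eps^2BU_1u_1,
\qquad z(0)=x_0.
\end{equation}
Differentiation of $X[x]$ gives
\begin{equation}\label{eq:gain}
G_X=\eps^2\int_0^T\M_0(X)[x,U_1u_1]\,ds+\eps\sum_k\int_0^T\xi_k\Delta_k[x]\,ds.
\end{equation}
Neither formula contains $u_0$. We use them to define $G_X$ for an arbitrary
progressively measurable deflated input $\nu=(v,u_1)$ with square-integrable paths.

If $X$ is a cycle storage, then $\E G_X\le0$ for all bounded $\nu$. Indeed, the
averages $l\int_{(s-1/l)_+}^sv$ come from admissible inputs and converge boundedly
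to $v$ almost everywhere.

\begin{lemma}\label{lem:expansion}
With $w=x_0+B_0v$, define
\[
g=\M_0(X)[w,U_1u_1]+2\sum_{j,k}\xi_j\zeta_k\,x_0^\top\Delta_kA_jw.
\]
Then
\begin{equation}\label{eq:expansion}
G_X=\eps\sum_k\zeta_k(0)\Delta_k[x_0]+\eps^2\int_0^Tg\,ds
+\eps\sum_k\int_0^T\xi_k(2z+B_0v)^\top\Delta_kB_0v\,ds+\varrho,
\end{equation}
where, pathwise and locally uniformly in $X$,
\[
|\varrho|\le c\eps^3\Theta^4e^{c\eps\Theta}\Bigl(|x_0|^2+\int_0^T|\nu|^2ds\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\eta^2$ denote the last bracket. We have $|\zeta|\le\Theta$,
$\int_0^T(1+|\xi|)\,ds\le2\Theta$, and
$\int_0^T(1+|\xi|)|\nu|\,ds\le\sqrt{2\Theta}\,\eta$. Gronwall's inequality applied
to \eqref{eq:goh} gives
\begin{equation}\label{eq:z}
\sup_s|z(s)-x_0|\le c\eps\Theta e^{c\eps\Theta}\eta.
\end{equation}
In \eqref{eq:gain}, write $\Delta_k[x]=\Delta_k[z]+(2z+B_0v)^\top\Delta_kB_0v$.
Since $\zeta'=-\xi$ and $\zeta(T)=0$,
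\[
\int_0^T\xi_k\Delta_k[z]\,ds=\zeta_k(0)\Delta_k[x_0]
+2\int_0^T\zeta_kz^\top\Delta_kz'\,ds.
\]
Insert \eqref{eq:goh} for $z'$. Discard the terms with the factor $\eps^3$, and
replace $z$ by $x_0$ in all terms with the factor $\eps^2$. By \eqref{eq:z} and the
preceding bounds, each error is at most
$c\eps^3\Theta^4e^{c\eps\Theta}\eta^2$.
\end{proof}

\section{Hidden ports and the white-noise limit}\label{sec:limit}

\subsection{The augmented system}

If $XB_0=C_0^\top$, then $\M_0(X)[B_0v,U_1u_1]=-\widetilde R[v,u_1]$, where
\[
\widetilde R=\begin{bmatrix}
-C_0A_0B_0-B_0^\top A_0^\top C_0^\top&(B_0^\top C^\top-C_0B)U_1\\
U_1^\top(CB_0-B^\top C_0^\top)&U_1^\top RU_1
\end{bmatrix}.
\]
This is the input block of the deflated cycle. It does not depend on $X$.

\begin{assumption}[One deflation step]\label{ass:step}
We have $\widetilde R\succ0$.
\end{assumption}

Let $R_0\succ0$ be the Schur complement defined by
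$R_0[v]=\min_{u_1}\widetilde R[v,u_1]$. Choose a basis
$\varphi_1,\ldots,\varphi_p$ of the span of the $\psi_{jk}$ that is orthonormal
with respect to $\av\cdot$, and set
\[
B^{(\ell)}=\sum_{j,k}\av{\varphi_\ell\psi_{jk}}A_kA_jB_0,\qquad
C^{(\ell)}=\sum_{j,k}\av{\varphi_\ell\psi_{jk}}C_0A_jA_k.
\]
The augmented system is
\begin{equation}\label{eq:aug}
\begin{aligned}
dx&=\Bigl(Ax+Bu+\sum_jA_jB_0u_j'+\sum_{\ell=1}^pB^{(\ell)}u_\ell''\Bigr)dt
+\sum_jA_jx\,dW_j,\\
y&=Cx+Du,\qquad y_j'=-C_0A_jx,\qquad
y_\ell''=C^{(\ell)}x+\tfrac12R_0u_\ell''.
\end{aligned}
\end{equation}
For $q=1$ this is \eqref{eq:intro-aug} with
\begin{equation}\label{eq:kappa}
\kappa=\av{(\xi\chi-\tfrac12)^2}.
\end{equation}
Define
\[
\Sigma(X)=\sum_{\ell=1}^p
\bigl(XB^{(\ell)}-C^{(\ell)\top}\bigr)R_0^{-1}
\bigl(XB^{(\ell)}-C^{(\ell)\top}\bigr)^\top.
\]
In the KYP inequality of \eqref{eq:aug}, the ports without feedthrough give linear
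equations, and the ports $u_\ell''$ can be removed by a Schur complement. That
inequality is therefore equivalent to
\begin{gather}
XB_0=C_0^\top,\qquad\Delta_j(X)B_0=0\quad(1\le j\le q),\label{eq:lin}\\
X\succeq0,\qquad\M_*(X):=\M(X)+\diag(\Sigma(X),0)\preceq0.\label{eq:augkyp}
\end{gather}
We call \eqref{eq:lin}--\eqref{eq:augkyp} the augmented KYP inequality. If it is
feasible, Proposition~\ref{prop:least} provides a least solution
$X_*\succeq X_-$. A solution is strict if $\M_*(X)$ is negative definite on
$\R^n\times\im R$.

The next lemma identifies $\Sigma$ as the energy gained from fluctuations of the
deflated input within a cycle.

\begin{lemma}\label{lem:average}
Let Assumption~\ref{ass:step} hold and let $X=X^\top$ satisfy \eqref{eq:lin}.
Among progressively measurable $\nu$ with $\av{|\nu|^2}<\infty$ and prescribed mean
$\av\nu=(\bar v,\bar u_1)$, we have
\[
\max_\nu\av g=\M_*(X)[x_0+B_0\bar v,U_1\bar u_1].
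\]
The maximizer satisfies $\av{\xi_jv}=0$ for all $j$.
\end{lemma}

\begin{proof}
By conditioning, $\zeta$ may be replaced by $\chi$ in $\av g$. Since
$\Delta_kB_0=0$, we have $2x_0^\top\Delta_kA_jw=\Delta_j(\Delta_k(X))[w]$. Thus
\eqref{eq:lyap} and $\av{\psi_{jk}}=0$ give
\[
\av g=\av{\M(X)[w,U_1u_1]}+2\av{x_0^\top Fv},\qquad
F=\sum_{j,k}\psi_{jk}\Delta_kA_jB_0.
\]
Also $B_0^\top\Delta_j(\Delta_k(X))B_0=0$, so
$\M(X)[B_0v,U_1u_1]=-\widetilde R[\nu]$. With
$\tilde\nu=(\tilde v,\tilde u_1)=\nu-\av\nu$ we obtain
\[
\av g=\M(X)[x_0+B_0\bar v,U_1\bar u_1]
+\av{2x_0^\top F\tilde v-\widetilde R[\tilde\nu]}.
\]
The pointwise maximizer of the last integrand is linear in $F^\top x_0$. It has
mean zero and is orthogonal to every $\xi_j$ by Assumption~\ref{ass:noise}. The
maximal value of the last average is $\av{FR_0^{-1}F^\top}[x_0]$. By
\eqref{eq:lin},
\[
\Delta_kA_jB_0=XA_kA_jB_0-A_k^\top A_j^\top C_0^\top.
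\]
Hence $F=\sum_\ell\varphi_\ell(XB^{(\ell)}-C^{(\ell)\top})$ and
\begin{equation}\label{eq:sigma}
\Sigma(X)=\av{FR_0^{-1}F^\top}.
\end{equation}
Finally, $F^\top B_0=0$ implies $\Sigma(X)B_0=0$.
\end{proof}

\subsection{Necessary and sufficient conditions}

\begin{lemma}\label{lem:necessary}
Let $X$ be a limit point of $X^\eps$ as $\eps\to0$. Then $X$ satisfies
\eqref{eq:lin}. Under Assumption~\ref{ass:step}, it also satisfies
\eqref{eq:augkyp}.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:dp} gives $X\succeq0$ and $XB_0=C_0^\top$. Apply
\eqref{eq:expansion} to $X^\eps$. Its first term has mean zero. For
$v=\eps\varphi a$ and $u_1=0$, division by $\eps^2$ and passage to the limit give
\[
\mathcal L(X)[x_0]+2\sum_k\av{\xi_k\varphi}x_0^\top\Delta_k(X)B_0a\le0.
\]
Since $a$ is arbitrary, \eqref{eq:span} shows $\Delta_k(X)B_0=0$. The matrix
\[
B_0^\top\Delta_k(X^\eps)B_0=C_0A_kB_0+(C_0A_kB_0)^\top
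\]
does not depend on $\eps$, so it vanishes.

Now let $\nu$ be bounded with $\av{\xi_kv}=0$ for all $k$. The expectation of the
third term in \eqref{eq:expansion} is then
\[
2\eps\sum_k\av{\xi_k(z-x_0)^\top\Delta_k(X^\eps)B_0v}.
\]
This is $o(\eps^2)$ by \eqref{eq:z} and $\Delta_k(X^\eps)B_0\to0$. Hence
$\av g\le0$ for the limit $X$. The constraints $\av{\xi_kv}=0$ are finitely many
continuous linear conditions, so bounded inputs are dense among the
square-integrable inputs that satisfy them. The inequality therefore extends to
the maximizer in Lemma~\ref{lem:average}, which proves $\M_*(X)\preceq0$.
\end{proof}

\begin{lemma}\label{lem:sufficient}
Let Assumption~\ref{ass:step} hold and let $X$ be a strict solution of the
augmented KYP inequality. Suppose that one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $\Theta$ is bounded;
\item there is $P\succeq X$ with $\M(P)\preceq0$ and $\Delta_j(P)=0$ for
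$1\le j\le q$.
\end{enumerate}
Then $X$ is a cycle storage for all sufficiently small $\eps$.
\end{lemma}

\begin{proof}
The gain is unchanged under $(x_0,v)\mapsto(x_0-B_0a,v+a)$, so we may assume
$x_0\perp\im B_0$. Strictness and Lemma~\ref{lem:average} then give $c_0>0$ with
\begin{equation}\label{eq:margin}
\sup_\nu\av g\le-c_0|x_0|^2.
\end{equation}
Let $\Omega_\eps=\{\Theta\le\eps^{-1/8}\}$. The probability of its complement decays
faster than every power of $\eps$, and in case~(a) it is eventually zero. In
case~(b), we have $PB_0=C_0^\top$ and $\M_0(P)=\M(P)$. Thus $G_P\le0$ by
\eqref{eq:gain}, and on every path
\[
G_X=G_P-(P-X)[x(\eps^2T)]+(P-X)[x_0]\le c|x_0|^2.
\]
In both cases, the complement of $\Omega_\eps$ contributes at most
$o(\eps^2)|x_0|^2$ to $\E G_X$, uniformly in the input.

On $\Omega_\eps$ we use Lemma~\ref{lem:expansion}. The third term vanishes, the
coefficient in the bound for $\varrho$ is at most $c\eps^{5/2}$, and
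$\E[\mathbf 1_{\Omega_\eps}\zeta(0)]=o(\eps)$. Write
\[
g=Q(s)[x_0]+2x_0^\top S(s)\nu-\widetilde R[\nu],
\]
where $\|Q\|+\|S\|\le c(1+|\xi||\zeta|)$. On $\{s<T\}$ set
$\pi_\eps=\PP(\Omega_\eps\mid\mathcal G_s)$ and
$S_\eps=\E[\mathbf 1_{\Omega_\eps}S\mid\mathcal G_s]$, and put
$\widetilde R_\eps=\widetilde R-c\sqrt\eps I$. Conditioning and completion of the
square give
\begin{align*}
\eps^{-2}\E G_X
&\le\av Q[x_0]+\av{2x_0^\top S_\eps\nu-\pi_\eps\widetilde R_\eps[\nu]}+o(1)|x_0|^2\\
&\le\av{Q+\pi_\eps^{-1}S_\eps\widetilde R_\eps^{-1}S_\eps^\top}[x_0]+o(1)|x_0|^2,
\end{align*}
with the quotient read as zero where $\pi_\eps=0$. The conditional Cauchy--Schwarz
inequality gives $\|S_\eps\|^2\le\pi_\eps\E[\|S\|^2\mid\mathcal G_s]$. By dominated
convergence, the last averaged matrix tends to the same expression with
$\Omega_\eps$ replaced by $\Omega$. The quadratic form of that limit is
$\sup_\nu\av g$. Now \eqref{eq:margin} yields $\E G_X\le0$ for small $\eps$,
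uniformly in $x_0$ and the input.
\end{proof}

\begin{theorem}[White-noise limit]\label{thm:main}
Let Assumptions~\ref{ass:noise} and~\ref{ass:step} hold.
\begin{enumerate}[label=(\roman*)]
\item If the system is controllable and the augmented KYP inequality is
infeasible, then \eqref{eq:colored} is not passive for any sufficiently small
$\eps$.
\item Suppose that the augmented KYP inequality has a strict solution
$\widehat X$ for which (a) or (b) of Lemma~\ref{lem:sufficient} holds. Then
\eqref{eq:colored} is passive for all sufficiently small $\eps$, and
\[
\lim_{\eps\to0}X^\eps=X_*,
\]
the available-storage matrix of the augmented system \eqref{eq:aug}.
\end{enumerate}
\end{theorem}

\begin{proof}
If \eqref{eq:colored} is controllable and passive along a null sequence,
Proposition~\ref{prop:bounded} gives a limit point of $X^\eps$. It solves the
augmented KYP inequality by Lemma~\ref{lem:necessary}. This proves (i).

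For (ii), let $X_\theta=(1-\theta)X_*+\theta\widehat X$ with $0<\theta\le1$. Since
$\Sigma$ is convex in the Loewner order, $X_\theta$ is a strict solution. Moreover,
$X_\theta\preceq\widehat X$. Lemmas~\ref{lem:sufficient} and~\ref{lem:dp} give
passivity and $X^\eps\preceq X_\theta$ for small $\eps$. By
Lemma~\ref{lem:necessary}, every limit point $X$ satisfies
$X_*\preceq X\preceq X_\theta$. Letting $\theta\to0$ gives $X=X_*$.
\end{proof}

If $R\succ0$, there are no additional ports and $X_*=X_-$. In general,
\eqref{eq:aug} has the same state matrices as \eqref{eq:ito} and at most
$(q+q^2)\dim\ker R$ additional inputs. It belongs to the class of systems treated
in \cite{AR} and retains the sparsity of $A$ and $A_j$.

\subsection{Energy-conserving noise}

The following situation arises for a strictly dissipative port-Hamiltonian system
whose interconnection matrix fluctuates.

\begin{assumption}\label{ass:cons}
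The matrix $B_0$ has full column rank. There is $P\succ0$ with $\Delta_j(P)=0$ for
$1\le j\le q$ such that $\M_0(P)$ is negative semidefinite, and negative definite
on $\R^n\times\im R$.
\end{assumption}

Define
\[
\K_0=\im B_0,\qquad\K_{k+1}=\K_k+\sum_jA_j\K_k.
\]
For an available-storage matrix $X$, the space $\ker(P-X)$ consists of the states
whose entire energy $\frac12P[x]$ is available.

\begin{corollary}\label{cor:cons}
Under Assumptions~\ref{ass:noise} and~\ref{ass:cons}, we have $X^\eps\to X_*$ and
\[
\ker(P-X_-)=\K_0,\qquad\ker(P-X_*)=\K_1.
\]
Moreover, $X_*=X_-$ if and only if $A_j\im B_0\subseteq\im B_0$ for $1\le j\le q$.
\end{corollary}

\begin{proof}
Assumption~\ref{ass:cons} implies $PB_0=C_0^\top$ and $\widetilde R\succ0$. By
\eqref{eq:lyap} and \eqref{eq:sigma}, $\M_*(P)=\M_0(P)$. Thus
Theorem~\ref{thm:main} applies with $\widehat X=P$. The equations \eqref{eq:lin}
are equivalent to $(P-X)\K_1=0$. If $\Pi$ is the orthogonal projector onto
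$\K_1^\perp$, then $P-\theta\Pi$ is a strict solution for small $\theta>0$. Hence
$P-X_*\succeq\theta\Pi$, which determines the second kernel. The first is obtained
in the same way from \eqref{eq:kyp}.

Thus $X_*=X_-$ requires $\K_1=\K_0$. Conversely, if $\K_1=\K_0$, then $X_-$
satisfies \eqref{eq:lin}, and $F=0$ in \eqref{eq:sigma}. So $X_-$ solves the
augmented KYP inequality.
\end{proof}

The last condition says that the matrices $V^\top A_j\bar V$ in the deflation step
of \cite[Section~3.2]{AR} vanish. For this class, the It\^o model thus gives the
correct available storage exactly when deflation creates no control-dependent
diffusion.

\section{Noise forecasts}\label{sec:forecast}

Let Assumption~\ref{ass:cons} hold. After a change of coordinates, $P=I$ and
$A_1,\ldots,A_q$ are skew-symmetric. Let $W^\tau$ be the polygonal interpolation of
$W$ with mesh $\tau$, and consider
\[
\dot x=A_0x+Bu+N(t)x,\qquad N(t)=\sum_j\dot W_j^\tau(t)A_j.
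\]
The corresponding It\^o drift is $A=A_0+\frac12\sum_jA_j^2$. Let $h$ be a multiple
of $\tau$. At each time $ih$, the controller learns the noise on $[ih,(i+1)h]$.

We regard these blocks as cycles. The proof of Lemma~\ref{lem:dp} applies, since
the blocks are independent and identically distributed and the propagator is a
contraction. With $\mathcal D=-\M_0(I)$, the cycle inequality for $X=I-E$ reads
\begin{equation}\label{eq:block}
E[x_0]\le\E\Bigl[\int_0^h\mathcal D[x,U_1u_1]\,dt+E[x(h)]\Bigr].
\end{equation}
It holds for $E=0$. Hence the available-storage matrix $X^{\tau,h}$ exists and
satisfies $0\preceq X^{\tau,h}\preceq I$.

Let $X^{[k]}$ be the least solution of \eqref{eq:kyp} with $(I-X)\K_k=0$. It exists
by Proposition~\ref{prop:least}, because the constraint amounts to an additional
port without feedthrough whose input matrix spans $\K_k$ and whose output matrix
is the transpose. We set
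\[
\tau_j=\tau^{2^{-j}},\qquad j\ge0,
\]
fix $k\ge2$, and let $\tau,h\to0$.

Let $\Psi(t',t)$ be the orthogonal propagator of $\dot x=Nx$. For mesh points with
$0\le s=t'-t\le h$ and symmetric $Y$,
\begin{equation}\label{eq:flow}
\begin{aligned}
\Psi(t',t)&=I+\sum_j(W_j(t')-W_j(t))A_j+O_{L^2}(s),\\
\E\bigl[\Psi(t',t)^\top Y\Psi(t',t)\bigr]
&=Y+\frac s2\sum_j\Delta_j(\Delta_j(Y))+O(s^2\|Y\|).
\end{aligned}
\end{equation}
Indeed, write the one-step propagators as $e^{Z_i}$ and their partial products as
$\Psi_i$. The first remainder is the sum of
$\sum_i(e^{Z_i}-I-Z_i)\Psi_{i-1}$ and the martingale $\sum_iZ_i(\Psi_{i-1}-I)$.
This first gives $\Psi-I=O_{L^2}(\sqrt s)$ and then the stated bound. The second
formula follows by iterating its one-step version. In particular,
$\Psi(t',t)=I+O_{L^2}(\sqrt h)$ for all $t,t'\in[0,h]$.

\subsection{Directions that become available}

We write $Y=O_\PP(\alpha)$ if $Y/\alpha$ is tight.

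\begin{lemma}\label{lem:lower}
If $\tau_{k-2}/h\to0$, every limit point $X$ of $X^{\tau,h}$ satisfies
$X\succeq X^{[k]}$.
\end{lemma}

\begin{proof}
For a constant input, $x(h)=\Psi(h,0)x_0+h(A_0x_0+Bu)+o_{L^2}(h)$. The cycle
inequality and \eqref{eq:flow} show that $X$ solves \eqref{eq:kyp}. It remains to
prove $Eb\to0$ for $E=I-X^{\tau,h}$ and $b\in\K_k$.

For each noise path, let $E_t[x]$ be the infimum of
$\int_t^h\mathcal D[x,U_1u_1]+E[x(h)]$ over bounded inputs, starting from $x$ at
time $t$. Then $0\preceq E_t\preceq I$, $E_h=E$, and a short pulse shows
$E_tB_0=0$. The infimum may be taken over a fixed countable family of inputs.
Choosing the best of the first finitely many is admissible, so \eqref{eq:block}
gives $E\preceq\E E_0$. Using zero input between two times shows that, for a
suitable constant $c_1$,
\[
\widehat E_t=\Psi(t,0)^\top E_t\Psi(t,0)+c_1tI
\]
is nondecreasing in $t$. Since $\Psi$ is orthogonal,
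\begin{equation}\label{eq:trace}
\E\tr(\widehat E_h-\widehat E_0)\le c_1nh.
\end{equation}

Let $t_j$ be uniformly distributed on the mesh points of $[0,2^{-j}h]$,
independently of $W$. We claim that
\begin{equation}\label{eq:levels}
E_{t_j}b=O_\PP(\tau_j)\qquad(b\in\K_j,\ 0\le j\le k-1).
\end{equation}
This holds for $j=0$. Assume it for some $j$, put $t=t_{j+1}$, and let $s$ be a
positive multiple of $\tau$ with $qs\le2^{-j-1}h$. For $0\le i\le q$, the law of
$t+is$ is bounded by a constant multiple of the law of $t_j$. Monotonicity and
telescoping in \eqref{eq:trace} give
$\E\|\widehat E_{t+is}-\widehat E_t\|\le cs$. Therefore
\[
E_t\Psi(t+is,t)^\top b=\Psi(t+is,t)^\top E_{t+is}b+O_\PP(s).
\]
By \eqref{eq:flow} and \eqref{eq:levels}, for $b\in\K_j$,
\[
\sum_l\bigl(W_l(t+is)-W_l(t)\bigr)E_tA_lb=O_\PP(\tau_j+s),\qquad1\le i\le q.
\]
After division by $\sqrt s$, the $q\times q$ matrix of increments has a fixed law
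and is almost surely invertible. Its inverse is tight, so
\[
E_tA_lb=O_\PP\bigl(\tau_j/\sqrt s+\sqrt s\bigr).
\]
For $j\le k-2$, take $s$ comparable to $\tau_j$. This is allowed because
$\tau_j=o(h)$, and it proves \eqref{eq:levels} for $j+1$. For $j=k-1$, take $s$
comparable to $h$. Since $\tau_{k-1}^2=\tau_{k-2}=o(h)$, we obtain $E_{t_k}b\to0$
in probability for $b\in\K_k$. Finally, $E_{t_k}-E\to0$ in probability by
\eqref{eq:flow} and \eqref{eq:trace}.
\end{proof}

\subsection{Directions that remain unavailable}

In this subsection we assume
\begin{equation}\label{eq:window}
\tau_{k-2}/h\to0,\qquad\gamma:=h/\tau_{k-1}\to0.
\end{equation}
Then $h\le\gamma^2$ eventually. Let $\Pi_0,\ldots,\Pi_{k+1}$ be the orthogonal
projectors onto
\[
\K_0,\quad\K_1\ominus\K_0,\quad\ldots,\quad\K_k\ominus\K_{k-1},\quad\K_k^\perp.
\]
By skew-symmetry, $\Pi_iA_l\Pi_j=0$ for $|i-j|>1$ and $1\le l\le q$. Set
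$\omega_j=\gamma\tau_j$ for $1\le j\le k-1$ and $\omega_k=\sqrt h$. Thus
$\omega_{k-1}=h$, and $\omega_j=o(h)$ for $j\le k-2$.

We construct approximate adjoint solutions that stay orthogonal to the singular
ports. Each layer is damped on its own time scale.

\begin{lemma}\label{lem:adjoint}
Let $|\bar p|\le1$, $\Pi_0\bar p=0$, and $|\Pi_j\bar p|\le\omega_j$ for
$1\le j\le k$. For either $t_*\in\{0,h\}$ there is a random absolutely continuous
path $p$ on $[0,h]$ with $p(t_*)=\bar p$, $\Pi_0p=0$, and $|p|\le|\bar p|$, such
that $r=\dot p-Np$ satisfies
\[
\E|r(t)|^2\le c\gamma^2\quad\text{for almost all }t,
\]
and $\E|\Pi_jp|^2\le c\omega_j^2$ at all mesh points for $1\le j\le k$.
\end{lemma}

\begin{proof}
Reversing time and the sign of the noise preserves its law, so let $t_*=0$. Set
$\lambda_j=1/\tau_j$ for $1\le j\le k-2$, set $\lambda_j=0$ otherwise, and put
$\Gamma=\sum_j\lambda_j\Pi_j$. On a mesh interval starting at $t$, define
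\[
p(t+s)=e^{s\widetilde N}(I-s\Gamma)p(t),\qquad
\widetilde N=(I-\Pi_0)N(I-\Pi_0),\qquad0\le s\le\tau.
\]
Then $\Pi_0p=0$ and $|p|\le|\bar p|$. The matrix $\tau\widetilde N$ is centered
Gaussian of size $\sqrt\tau$ and independent of $p(t)$.

Let $m_i=\E|\Pi_ip|^2$ at a mesh point, and let $m_i^+$ be its value at the next
one. For $j\le k$, let $M_j$ be the maximum of $\sum_{i\le j}m_i$ over the mesh, and
put $M_j=1$ for $j>k$. Expand in $\tau\widetilde N$ to third order. The odd terms
have mean zero and the remainder is $O(\tau^2)$. The block tridiagonal structure
gives
\begin{equation}\label{eq:recursion}
m_i^+\le(1-\tau\lambda_i)m_i+c\tau\bigl(M_{i+1}+\sqrt{m_iM_{i+2}}+\tau\bigr).
\end{equation}
There are $h/\tau$ steps, so $M_k\le ch$. For $i\le k-1$, Young's inequality then
gives $m_i^+\le(1+\tau/h)m_i+c\tau h$, whence
$M_{k-1}\le ch^2=c\omega_{k-1}^2$.

Suppose that $M_{j+1}\le c\omega_{j+1}^2=c\gamma^2\tau_j$ for some
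$1\le j\le k-2$. For $1\le i\le j$ we have $\lambda_i\ge1/\tau_j$ and
$M_{i+2}\le ch$. Thus \eqref{eq:recursion} yields
\[
m_i^+\le\Bigl(1-\frac\tau{2\tau_j}\Bigr)m_i+c\tau(\gamma^2\tau_j+\tau_jh+\tau).
\]
Since $\tau=\tau_1^2\le\tau_jh\le\gamma^2\tau_j$, we obtain
$M_j\le c\gamma^2\tau_j^2$. Downward induction proves all moment bounds.

Finally, $r(t+s)=-e^{s\widetilde N}\Gamma p(t)-\Pi_0N\Pi_1p(t+s)$, and
\[
|\Pi_1p(t+s)|\le|\Pi_1p(t)|+c\tau\|N\|\,|(\Pi_1+\Pi_2)p(t)|+c\tau^2\|N\|^2.
\]
Hence
$\E|r|^2\le c\bigl(\sum_j\lambda_j^2M_j+M_1/\tau+M_2+\tau\bigr)\le c\gamma^2$.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $X=(1-\theta)X^{[k]}+\theta I$ with $0<\theta\le1$. Under
\eqref{eq:window}, $X$ is eventually a cycle storage. If $\K_{k+1}=\K_k$, this
holds whenever $h\to0$.
\end{lemma}

\begin{proof}
The matrix $E=I-X$ is positive semidefinite and vanishes on $\K_k$, and $\M(X)$ is
negative definite on $\R^n\times\im R$. Fix $x_0$ and an admissible input. A bar on
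a process denotes the average $h^{-1}\E\int_0^h$. Set
\[
f=A_0x+BU_1u_1,\qquad\mu^2=\frac1h\E\int_0^h(|x|^2+|u_1|^2)\,dt.
\]
All error terms below are uniform in $x_0$ and the input. The paths of
Lemma~\ref{lem:adjoint} satisfy
\begin{equation}\label{eq:duality}
\frac d{dt}(p^\top x)=r^\top x+p^\top f,\qquad
p(t)=\Psi(t,t_*)\bar p+o_{L^2}(h).
\end{equation}

First let $t_*=0$ and $|\bar p|\le h$, so that $p(t)=\bar p+o_{L^2}(h)$. Integrate
\eqref{eq:duality} over $[0,t]$, take expectations, and average over $t$. This gives
\[
\bar p^\top x_0=\bar p^\top\bar x+o(h)\mu.
\]
Let $\Pi$ be the orthogonal projector onto $\K_{k-2}^\perp$ and put
$x_\sharp=\Pi x_0$. Choosing $\bar p$ of length $h$ in $\im\Pi$, or of length
$\omega_j$ in $\im\Pi_j$, we obtain
\begin{equation}\label{eq:initial}
x_\sharp=\Pi\bar x+o(1)\mu,\qquad
\omega_j|\Pi_jx_0|=o(h)\mu\quad(1\le j\le k-2).
\end{equation}
In particular, $|x_\sharp|\le c\mu$.

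Next let $t_*=h$, let $\bar p$ be a unit vector in $\K_k^\perp$, and write
$\Psi=\Psi(h,0)$. The moment bounds, \eqref{eq:duality}, and \eqref{eq:initial} give
$p(0)^\top x_0=\bar p^\top\Psi x_\sharp+o_{L^1}(h)\mu$. Integration of
\eqref{eq:duality} over $[0,h]$ therefore yields
\[
\Pi_{k+1}\bigl(x(h)-\Psi x_\sharp\bigr)=\Pi_{k+1}\int_0^hf\,dt+o_{L^1}(h)\mu.
\]
By convexity,
$E[x(h)]\ge E[\Psi x_\sharp]+2(\Psi x_\sharp)^\top E(x(h)-\Psi x_\sharp)$. Since
$|\Psi x_\sharp|\le c\mu$ on every path, \eqref{eq:flow} gives
\[
\E E[x(h)]-E[x_0]\ge
h\Bigl(\frac12\sum_j\Delta_j(\Delta_j(E))[x_\sharp]+2x_\sharp^\top E\bar f\Bigr)
-o(h)\mu^2.
\]
Both $E$ and $\Delta_j(\Delta_j(E))$ vanish on $\K_{k-2}$. By \eqref{eq:initial}, we
may replace $x_\sharp$ by $\bar x$ in the bracket, which then becomes
$(-\mathcal D-\M(X))[\bar x,U_1\bar u_1]$. The right-hand side of \eqref{eq:block}
thus exceeds its left-hand side by at least
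\[
-h\M(X)[\bar x,U_1\bar u_1]
+\E\int_0^h\mathcal D[x-\bar x,U_1(u_1-\bar u_1)]\,dt-o(h)\mu^2
\ge h(c-o(1))\mu^2.
\]
This is eventually nonnegative.

If $\K_{k+1}=\K_k$, then $\K_k^\perp$ is invariant under $N$. For
$\bar p\in\K_k^\perp$ take $p(t)=\Psi(t,t_*)\bar p$, so that $r=0$, and let $\Pi$
project onto $\K_k^\perp$. The same argument applies. The second estimate in
\eqref{eq:initial} is not needed because $p\perp\K_k$, and
$\Delta_j(\Delta_j(E))$ now vanishes on $\K_k$.
\end{proof}

\begin{theorem}[Forecast thresholds]\label{thm:forecast}
Let Assumption~\ref{ass:cons} hold with $P=I$, and let $k\ge2$. If $\tau,h\to0$
with $h/\tau\in\mathbb N$ and
\[
\frac{\tau^{2^{2-k}}}h\to0,\qquad\frac h{\tau^{2^{1-k}}}\to0,
\]
then $X^{\tau,h}\to X^{[k]}$. The second condition may be omitted if
$\K_{k+1}=\K_k$. Moreover, $\ker(I-X^{[k]})=\K_k$, so these limits are distinct for
as long as the spaces $\K_k$ increase.
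\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:lower} and~\ref{lem:upper}, every limit point lies between
$X^{[k]}$ and $(1-\theta)X^{[k]}+\theta I$ for each $\theta\in(0,1]$. The kernel is
determined as in Corollary~\ref{cor:cons}.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Scalar noise models}\label{sec:noises}

The following cycles are symmetric and satisfy Assumption~\ref{ass:noise}. All of
them lead to the same It\^o system, with $A=A_0+\frac12A_1^2$.

For a polygonal random walk, take $T=1$, $\xi(s)=Z$, and
$\mathcal G_s=\sigma(Z)$, where $Z$ is symmetric with $\E Z^2=1$ and
$\E e^{cZ^2}<\infty$. Then $\chi=(1-s)Z$, and \eqref{eq:kappa} gives
\[
\kappa=\tfrac13\E Z^4-\tfrac14.
\]
Gaussian steps give $\kappa=3/4$.

For telegraph noise, let $T$ be standard exponential and let $\xi=\pm1/\sqrt2$ with
an independent fair sign. The filtration reveals the sign and whether $T$ has
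occurred. Then $\chi=\xi$ and $\kappa=0$.

For Ornstein--Uhlenbeck noise, let $d\xi=-\xi\,ds+dW$ and $\xi(0)=0$, with the
natural filtration. Let $T$ be the first return to zero after reaching $\pm b$,
where $b$ is chosen so that $\E T=1$. This time has an exponential moment. So does
$\int_0^T\xi^2ds=\frac12T+\int_0^T\xi\,dW$, by the exponential supermartingale
inequality. Here $\zeta(0)=W(T)$ and $\chi=\xi$. Cycle averages are expectations
under the stationary law $\mathcal N(0,\frac12)$, so $\kappa=1/2$.

\subsection{A randomly coupled chain}

Let
\[
A_0=-\tfrac12I,\qquad
A_1=\sigma\begin{bmatrix}0&-1&0\\1&0&-1\\0&1&0\end{bmatrix},\qquad
B=C^\top=e_1,\qquad D=0,
\]
with $\sigma\ne0$. Assumption~\ref{ass:cons} holds with $P=I$, and $R_0=1$. The
equations \eqref{eq:lin} force $X=\diag(1,1,1-\alpha)$, and $\M_*(X)\preceq0$ means
\[
|x|^2+\alpha\bigl(\sigma^2x_2^2+\sigma^2x_1x_3-(1+\sigma^2)x_3^2\bigr)
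-\kappa\sigma^4\alpha^2x_3^2\ge0.
\]
Minimization over $x_1$ shows that $X_*$ corresponds to the positive root of
\[
(\kappa+\tfrac14)\sigma^4\alpha^2+(1+\sigma^2)\alpha=1.
\]
For $\sigma=1$, the available fraction of the energy of $e_3$ is therefore
approximately $0.53$ for telegraph noise, $0.57$ for Ornstein--Uhlenbeck noise, and
$0.59$ for Gaussian polygonal noise.

The energy of $e_2$ is fully available in the limit for every $\sigma\ne0$. In
contrast, for each $\theta>0$ the matrix $\diag(1,\theta,\theta)$ solves
\eqref{eq:kyp} once $\sigma$ is small. The It\^o model then predicts an available
fraction of at most $\theta$.

\subsection{Passivity depends on the kurtosis}

Let
\[
A_1=\begin{bmatrix}0&-1\\1&1\end{bmatrix},\qquad
A=-\tfrac12(I+A_1^\top A_1),\qquad B=C^\top=e_1,\qquad D=0,
\]
and $A_0=A-\frac12A_1^2$. The system is controllable, $R_0=1$, and
$\mathcal L(I)=-I$, so the It\^o model is passive. The equations \eqref{eq:lin}
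force $X=I$, and $\Sigma(I)=4\kappa e_2e_2^\top$. The augmented KYP inequality is
strictly feasible for $\kappa<1/4$ and infeasible for $\kappa>1/4$.

Consider a polygonal walk with bounded steps and small $\eps$. By
Theorem~\ref{thm:main}, the system is passive if $\E Z^4<3/2$ and not passive if
$\E Z^4>3/2$. Steps $\pm1$ belong to the first case. Uniformly distributed steps,
for which $\E Z^4=9/5$, belong to the second.

\subsection{The benchmark of Ackermann and Reis}

The chain in \cite[Section~7.1]{AR} is controllable and observable and has noise in
one input channel. By Proposition~\ref{prop:bounded}, its colored versions with the
same output equation are not passive for small $\eps$. If the input noise is
removed, then $A_1B_0=0$, $C_0A_1=0$, and $I$ is a strict solution. The additional
ports vanish, and Theorem~\ref{thm:main} gives $X^\eps\to X_-$ for bounded cycles.

\section{Conclusions}

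Passing to white noise does not commute with taking the available storage when the
feedthrough is singular. Under the hypotheses of Theorem~\ref{thm:main}, the defect
is described exactly by finitely many additional ports. Passivity and available
storage can thus still be obtained from a stochastic KYP inequality, but its data
depend on fourth moments of the physical noise. For strictly dissipative systems
with energy-conserving polygonal Brownian noise, block forecasts open further
ports at the scales $\tau,\tau^{1/2},\tau^{1/4},\ldots$

We have not determined the limit when $\widetilde R$ is singular, although the
constraints \eqref{eq:lin} remain necessary there. Convergence also remains open
when the augmented inequality is feasible but not strictly feasible, and for
unbounded cycles without a conserved storage.

\end{document}
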